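# Second-Order Conic Approximation with a Bounded Number of Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteration bounds of Peng, Roos and Terlaky for second-order conic optimization (SOCO) depend on the number $N$ of cones and not on their dimensions. We ask which convex functions on a box in $\mathbb R^d$ can be approximated arbitrarily well by SOCO problems while $N$ stays bounded. We show that this is possible for every real analytic function with positive definite Hessian, with $N$ depending only on the function. Just $d+1$ of the cones have to grow, and dimension $\mathcal O(\log^d\frac1\varepsilon)$ gives accuracy $\varepsilon$. Conversely, a continuous convex function that can be approximated with bounded $N$ is analytic on a dense open set. The number $d+1$ cannot be lowered for any analytic function that satisfies no algebraic partial differential equation. For strongly convex functions with Lipschitz gradient, $\mathcal O(\log\frac1\varepsilon)$ cones suffice, which in the worst case is optimal up to a factor $\log\log\frac1\varepsilon$.

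**Keywords:** Second-order Conic Optimization, Extended Formulation, Real Analytic Function, Cone Factorization.

**AMS Subject Classification:** 90C25, 41A20, 52A27

## 1 Introduction

The second-order cone of dimension $n\ge1$ is the set
$$\{z\in\mathbb R^n:\ z_1\ge\|z_{2:n}\|\}.$$
In a second-order conic optimization (SOCO) problem, a linear function is minimized over an affine section of a product $K=K^1\times\cdots\times K^N$ of such cones. Peng, Roos and Terlaky [16] obtain an $\mathcal O(\sqrt N\log N\log\frac N\varepsilon)$ iteration bound for a large-update method, whatever the dimensions of the cones are. They close by comparing this bound with those for linear and semidefinite optimization (LO and SDO), and note that the gain is greatest when $N$ is far below the total dimension.

This suggests keeping $N$ fixed and letting the dimensions tend to infinity. *Which convex functions can be expressed in the limit?* The corresponding question for LO and SDO has a dull answer. Problems with a bounded number of inequalities, or a bounded matrix order, form a semialgebraic family, and Hausdorff limits of such a family are semialgebraic [6]. For SOCO the family has infinitely many parameters.

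Much is known about exact representations. Gouveia, Parrilo and Thomas [10] characterize them by factorizations. Fawzi [8] and Saunderson [17] give obstructions based on the facial structure. Scheiderer proves that second-order cones represent every closed convex semialgebraic set in the plane [18], and every compact convex semialgebraic set with Nash-smooth boundary of positive curvature [19]. The latter result follows work of Helton and Nie [12] on SDO. All these sets are necessarily semialgebraic.

Work on approximation usually counts small cones. Ben-Tal and Nemirovski [2] approximate the disc with $\mathcal O(\log\frac1\varepsilon)$ linear inequalities. Fawzi, Saunderson and Parrilo [9] use quadrature to approximate the logarithm on a compact interval with $\mathcal O(\sqrt{\log(1/\varepsilon)})$ three-dimensional cones. For special functions like the logarithm, which are positive mixtures of simple fractions, the matrix-fractional formulation in [14] merges the quadrature terms into a bounded number of cones. We are not aware of such a result for a general class of functions, or of any converse.

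We show that the governing property is analyticity. Let $f$ be continuous and convex on a box $Q\subset\mathbb R^d$.

- If $f$ is analytic near $Q$ and its Hessian is positive definite on $Q$, then the number of cones can be chosen independently of the accuracy. All but $d+1$ of them have fixed dimension (Theorem 3.2).
- If a bounded number of cones reaches every accuracy, then $f$ is analytic on a dense open subset of $Q$ (Theorem 4.4).
- If $f$ is analytic and its partial derivatives are algebraically independent, then $d$ growing cones do not suffice, however many cones of fixed dimension are added (Theorem 4.5).

Section 2 collects facts on factorizations. Section 3 contains the construction, and Section 4 the two converse results. In Section 5 we show that $\mathcal O(\log\frac1\varepsilon)$ cones suffice for strongly convex functions with Lipschitz gradient, give a nearly matching example, and close with some remarks.

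Throughout, boxes are compact with nonempty interior, "analytic" means real analytic, and $E$ is the identity matrix.

## 2 Preliminary Results on Conic Models

### 2.1 Models and Factorizations

**Definition 2.1** *A model with $N$ cones is a description*
$$g(x)=\inf_z\{c^Tz:\ s(x,z)\in K^1\times\cdots\times K^N,\ s_0(x,z)=0\},$$
*where $s,s_0$ are affine and the $K^j$ are second-order cones. It is an $\varepsilon$-model of $f$ if $|g-f|\le\varepsilon$ on $Q$, and it is exact if $\varepsilon=0$.*

*We write $N(f,\varepsilon)$ for the least number of cones in an $\varepsilon$-model. We write $m(f)$ for the least $m$ such that, for some $n_0$ and every $\varepsilon>0$, there is an $\varepsilon$-model in which all but at most $m$ cones have total dimension at most $n_0$.*

A linear inequality counts as a cone of dimension one. Clearly $m(f)<\infty$ if and only if $N(f,\varepsilon)$ is bounded.

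Fix a subgradient $\nabla f(y)$ at each $y\in Q$ and put
$$\ell_y(x)=f(y)+\nabla f(y)^T(x-y),\qquad D_f(x,y)=f(x)-\ell_y(x).$$
Whenever we use this notation, we assume that these subgradients exist and are bounded. This always holds on a box in the interior of the domain of $f$.

The next two lemmas are versions of the factorization theorem of [10]. The normalization in the second is analogous to the rescaling in [5].

**Lemma 2.2** *Let $X\subseteq Q$ and $\varepsilon\ge0$, and let $a,b:X\to K$ satisfy $a(x)^Tb(y)=D_f(x,y)+\varepsilon$. Then there is a model $g$ with cone $K$ such that $g\le f+\varepsilon$ on $X$ and $g\ge\ell_y$ for all $y\in X$. If $X=Q$ and $\varepsilon=0$, the model is exact and its infimum is attained for $x\in Q$.*

**Proof:** Take
$$g(x)=\inf\{\tau:\ z\in K,\ \ \tau-\ell_y(x)=z^Tb(y)\ \text{ for all } y\in X\}.$$
Finitely many of these equations imply the others. We have $z^Tb(y)\ge0$, and for $x\in X$ the pair $(\tau,z)=(f(x)+\varepsilon,a(x))$ is feasible. □

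**Lemma 2.3** *Suppose that $D_f\le M$ on $Q\times Q$ and that $f$ has an $\varepsilon$-model with cone $K$, where $0<\varepsilon\le1$. For every finite $X\subset Q$ there are maps $a,b:X\to K\times\mathbb R_+^{2d}$ such that*
$$|a(x)^Tb(y)-D_f(x,y)|\le3\varepsilon ,$$
*and such that $a^j_1\le1$ and $b^j_1\le M+3$ in each of the $N+2d$ cones.*

**Proof:** Append the $2d$ inequalities of $Q$ to $s$. Let $K'$ be the smallest face of the enlarged cone that contains all feasible values of $s$. Some feasible value lies in the relative interior of $K'$. Each factor of $K'$ is zero, a ray or a whole cone, so $K'$ is self-dual in its span.

The function $c^Tz-\ell_y(x)+\varepsilon$ has infimum $\gamma_y\in[0,2\varepsilon]$ on the feasible set. By conic duality, it equals $s(x,z)^Tb(y)+\gamma_y$ there for some $b(y)\in K'$. Put $a(x)=s(x,z)$ for a feasible $z$ with $c^Tz\le f(x)+2\varepsilon$. This gives the first claim.

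Now fix $j$. We have $a^j(x)^Tb^j(y)\le M+3$. Let $e=(1,0,\dots,0)^T$, and choose $t>0$ with $te^Tb^j(y)\le M+3$ for all $y\in X$. Let $\bar a$ maximize $\det(z)=z_1^2-\|z_{2:n}\|^2$ over the convex hull of $te$ and the $a^j(x)$.

Since $\bar a$ is interior, an automorphism $T$ of the cone maps it to $e$, and $T$ multiplies $\det$ by a constant. Replace $a^j$ by $Ta^j$ and $b^j$ by $T^{-T}b^j$. Then $b_1^j=e^Tb^j\le M+3$. The derivative of $\det$ at $e$ in the direction $a^j-e$ is $2(a^j_1-1)$, and it is nonpositive by maximality. □

### 2.2 Exact Models for Some Rational Functions

The following lemma is an elementary instance of the methods of [12, 19].

**Lemma 2.4** *Let $g$ be differentiable on $Q$ and let $P$ be a polynomial that is positive on $Q$. Suppose that*
$$P(x)P(y)^2D_g(x,y)=(x-y)^TH(x,y)(x-y),$$
*where $H$ is a symmetric matrix polynomial, positive definite on $Q\times Q$. Then $g$ has an exact model with attained infimum. In particular, this holds for every polynomial whose Hessian is positive definite on $Q$.*

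**Proof:** Expand $H=\sum_{i,l}B_i(x)B_l(y)H_{il}$ in the tensor Bernstein basis of degree $n$. The coefficients differ from values of $H$ by $\mathcal O(1/n)$, so they are positive definite for large $n$. Hence $D_g$ is a finite sum of terms $\alpha(x)\beta(y)\|Tx-Ty\|^2$ with $\alpha,\beta\ge0$. We have
$$2\|u-w\|^2=(1+\|u\|^2,\ 1-\|u\|^2,\ 2u)^T(1+\|w\|^2,\ \|w\|^2-1,\ -2w),$$
and both vectors lie in a second-order cone. Thus Lemma 2.2 applies. For a polynomial $g$, take $P=1$ and
$$H(x,y)=\int_0^1(1-t)\nabla^2g(y+t(x-y))\,dt. \tag{1}$$
□

## 3 Models for Analytic Functions

### 3.1 An Integral Representation

Let $\Delta=\{q\in\mathbb R_+^{d+1}:q_0+\cdots+q_d=1\}$. A positive combination of fractions $1/q^Tr$ with $q\in\Delta$ can be modeled with $d+1$ cones, regardless of the number of terms. We first show that, after a polynomial substitution $r=r(x)$, every analytic function is a *signed* mixture of such fractions. Moreover, the mixture is dominated by a positive one whose value is rational in $x$.

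For $0<\rho\le1$ let
$$\Omega_\rho=\{\tanh(v/2):\ v\in\mathbb C,\ |\mathrm{Im}\,v|\le\rho\}^d .$$
This is a product of lenses, which shrinks to $(-1,1)^d$ as $\rho\to0$.

**Lemma 3.1** *Given $d$ and $\rho$, there are polynomials $P,r_0,\dots,r_d$ that are positive on $(-1,1)^d$, a probability measure $\mu$ on $\Delta$, and a constant $C$ with the following property. If $h$ is holomorphic near $\Omega_\rho$, bounded on $\Omega_\rho$ and real at real points, then for all $x\in(-1,1)^d$*
$$\frac1{P(x)}=\int_\Delta\frac{d\mu(q)}{q^Tr(x)},\qquad h(x)=\int_\Delta\frac{\chi(q)\,d\mu(q)}{q^Tr(x)},$$
*where $\chi$ is real and $|\chi|\le C\sup_{\Omega_\rho}|h|$.*

**Proof:** We use Dirichlet's formula. For $r_j>0$, $\mathrm{Re}\,\sigma_j>0$ and $\sum_j\sigma_j=1$, it states that
$$\prod_{j=0}^dr_j^{-\sigma_j}=\int_\Delta\frac1{q^Tr}\prod_{j=0}^d\frac{q_j^{\sigma_j-1}}{\Gamma(\sigma_j)}\,dq_1\cdots dq_d. \tag{2}$$
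It follows by integrating $e^{-t^Tr}\prod_jt_j^{\sigma_j-1}$ over $\mathbb R_+^{d+1}$, once by coordinates and once along rays.

Put $\theta=1/(d+1)$, and let $\mu$ have density $\prod_jq_j^{\theta-1}/\Gamma(\theta)$. Choose a multiple $k$ of $d+1$ with $k\ge8/\rho$. Write $x_i=\tanh(v_i/2)$, so that $e^{v_i}=(1+x_i)/(1-x_i)$, and define
$$P=\prod_{i=1}^d(1-x_i^2)^k,\qquad r_0=Pe^{-k\theta(v_1+\cdots+v_d)},\qquad r_j=e^{kv_j}r_0\quad(1\le j\le d).$$
Each $r_j$ is a product of nonnegative integer powers of the $1\pm x_i$, and $\prod_jr_j^{-\theta}=1/P$. So (2) gives the first formula.

For $\omega\in\mathbb R^d$, put $\sigma_j=\theta-\mathrm i\omega_j/k$ for $j\ge1$, and $\sigma_0=\theta+\mathrm i\sum_j\omega_j/k$. Then
$$\prod_jr_j^{-\sigma_j}=e^{\mathrm i\omega^Tv}/P. \tag{3}$$

The function $\phi(v)=h(x)P(x)=h(x)\prod_i\cosh^{-2k}(v_i/2)$ is holomorphic for $|\mathrm{Im}\,v_i|\le\rho$ and decays exponentially there. Shifting the contours in its Fourier transform gives
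$$\phi(v)=\int\hat\phi(\omega)e^{\mathrm i\omega^Tv}d\omega,\qquad|\hat\phi(\omega)|\le C_1e^{-\rho\|\omega\|_1}\sup|h| .$$
By Stirling's formula, $1/|\Gamma(\theta+\mathrm it)|=\mathcal O(e^{2|t|})$. Hence
$$\prod_j|\Gamma(\sigma_j)|^{-1}\le C_2e^{4\|\omega\|_1/k}\le C_2e^{\rho\|\omega\|_1/2}.$$
Since $|q_j^{\sigma_j-\theta}|=1$, the function
$$\chi(q)=\mathrm{Re}\int\hat\phi(\omega)\prod_j\frac{\Gamma(\theta)\,q_j^{\sigma_j-\theta}}{\Gamma(\sigma_j)}\,d\omega$$
satisfies the stated bound. The second formula follows from (2), (3) and Fubini's theorem. □

### 3.2 The Model and Its Size

The substitution $r=r(x)$ is not a convex constraint. We enforce it by an exact penalty, in the spirit of Hartman's theorem on compositions of differences of convex functions [11]. A small part of the curvature of $f$ pays for the penalty.

**Theorem 3.2** *Let $f$ be analytic near the box $Q\subset\mathbb R^d$, with $\nabla^2f\succ0$ on $Q$. There is a product $K_0$ of second-order cones, depending only on $f$ and $Q$, such that for every $\varepsilon\in(0,\frac12)$ the function $f$ has an $\varepsilon$-model over $K_0$ and $d+1$ further cones of dimension $\mathcal O(\log^d\frac1\varepsilon)$. In particular, $N(f,\varepsilon)$ is bounded and $m(f)\le d+1$.*

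**Proof:** After an affine change of variables, $Q=[-\lambda,\lambda]^d$ with $\lambda<1$, and $f$ is analytic near $[-1,1]^d$. Then $f$ is holomorphic near a product of closed ellipses with foci $\pm1$. Its Chebyshev partial sums converge uniformly there, and hence in $C^2(Q)$. Choose $\rho$ so that $\Omega_\rho$ lies in this product, and take $P,r,\mu,C$ from Lemma 3.1.

We first fix the part of the model that does not depend on $\varepsilon$. Choose positive constants $r_-<r_+$, $c$ and $\gamma$ such that on $Q$
$$r_-\le r_j\le r_+,\qquad\nabla^2f\succ2\gamma E,\qquad\nabla^2\psi_j\succ0,\quad\text{where }\ \psi_j=c\|x\|^2-r_j .$$
Let $h_0=1/P+2cr_-^{-2}\|x\|^2$. The polynomial $P(x)P(y)^2D_{h_0}(x,y)$ vanishes to second order at $x=y$. It therefore equals $(x-y)^TH_0(x,y)(x-y)$ for a symmetric matrix polynomial $H_0$. Fix $\eta>0$ with
$$\gamma P(x)P(y)^2E-\eta H_0(x,y)\succ0\quad\text{on }Q\times Q .$$

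Next choose a polynomial $p$ with $\nabla^2p\succeq2\gamma E$ on $Q$ and $C\sup_{\Omega_\rho}|f-p|\le\eta$. By (1) and Lemma 2.4, the function $g_0=p-\eta h_0$ has an exact model, and so does each $\psi_j$.

Apply Lemma 3.1 to $h=f-p$. The measure $d\nu=(\eta+\chi)d\mu$ is nonnegative and has mass at most $2\eta$. With $\kappa=2\eta c/r_-^2$ we obtain
$$f(x)=g_0(x)+\kappa\|x\|^2+\Phi(r(x)),\qquad\Phi(r)=\int_\Delta\frac{d\nu(q)}{q^Tr}. \tag{4}$$

We now discretize $\nu$. By Tchakaloff's theorem [20], there are at most $\binom{n+d}d$ points $q^i\in\Delta$ and weights $\nu_i\ge0$ that integrate all polynomials of degree at most $n$ as $\nu$ does. Put $\Phi_n(r)=\sum_i\nu_i/(q^i)^Tr$. On $[r_-,r_+]$, the geometric series approximates $1/t$ by a polynomial of degree $n$ with error at most $r_-^{-1}(1-r_-/r_+)^{n+1}$. Therefore
$$|\Phi_n(r(x))-\Phi(r(x))|\le4\eta\,r_-^{-1}(1-r_-/r_+)^{n+1}\qquad(x\in Q). \tag{5}$$

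Consider the following problem in the variables $s,\varrho_j,t_j,z^j$, where $j=0,\dots,d$:
$$\begin{array}{ll}\min&g_0(x)+\kappa s+\sum_jt_j\\[2pt]
\text{s.t.}&\|x\|^2\le s,\qquad r_-\le\varrho_j\le cs-\psi_j(x),\\[2pt]
&\|z^j\|^2\le t_j\varrho_j,\qquad\sum_j\sqrt{q^i_j}\,z^j_i=\sqrt{\nu_i}\quad\text{for all }i .\end{array} \tag{6}$$
Inserting the exact models of $g_0$ and the $\psi_j$ turns (6) into a model. Each constraint $\|z^j\|^2\le t_j\varrho_j$ is one second-order cone of dimension at most $\binom{n+d}d+2$. No other cone depends on $n$.

It remains to compute the value of (6) for $x\in Q$. For fixed $\varrho$, the Cauchy-Schwarz inequality, applied for each $i$, shows that the least value of $\sum_jt_j$ is $\Phi_n(\varrho)$. This is the matrix-fractional formulation of [14].

Write $s=\|x\|^2+\sigma$ with $\sigma\ge0$. Then $\varrho_j\le r_j(x)+c\sigma$, and so
$$\Phi_n(\varrho)\ge\sum_i\frac{\nu_i}{(q^i)^Tr(x)+c\sigma}\ge\Phi_n(r(x))-\kappa\sigma .$$
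Thus $\sigma=0$, $\varrho=r(x)$ is optimal, and the value is $g_0(x)+\kappa\|x\|^2+\Phi_n(r(x))$. By (4) and (5), a degree $n=\mathcal O(\log\frac1\varepsilon)$ suffices. □

**Remark 3.3** Locally the number of cones depends on $d$ alone. Near a given point, a change of coordinates and the subtraction of an affine function give $f=\|x\|^2+\mathcal O(\|x\|^3)$. For small $t$, the proof applies to $t^{-2}f(tx)$ with $\lambda=\frac12$, $\rho=1$, $\gamma=\frac12$ and $p=\|x\|^2$. Then $g_0$ and the $\psi_j$ do not depend on $f$.

## 4 Limits of Models with a Bounded Number of Cones

### 4.1 Preliminaries

**Lemma 4.1** *Suppose that $m(f)\le m<\infty$. Then there are finitely many real Hilbert spaces $H_j$, finite-dimensional for $j>m$, and maps $\alpha_j,\beta_j:Q\to\mathbb R_+$ and $u_j,w_j:Q\to H_j$, such that $\|u_j\|\le\alpha_j$, $\|w_j\|\le\beta_j$ and*
$$D_f(x,y)=\sum_j\big(\alpha_j(x)\beta_j(y)-\langle u_j(x),w_j(y)\rangle\big). \tag{7}$$

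**Proof:** By adding trivial cones, we may assume that all the models have the same number of cones, with the unrestricted ones listed first. Apply Lemma 2.3, write $a^j=(\alpha_j,u_j)$ and $b^j=(\beta_j,-w_j)$, and extend these maps by zero outside $X$.

The numbers $\alpha_j(x)$ and $\beta_j(y)$, and all inner products among the vectors $u_j(x),w_j(y)$, are bounded independently of $X$ and $\varepsilon$. By Tychonoff's theorem they have a cluster point as $X$ increases and $\varepsilon\to0$. The norm inequalities pass to the limit, as do positive semidefiniteness and rank bounds of Gram matrices. Let $H_j$ be the Hilbert space generated by the $j$-th limiting Gram kernel. □

The terms of (7) are nonnegative and $D_f(x,x)=0$. Whenever $\alpha_j(x)$ and $\beta_j(x)$ are both positive, we therefore have the complementarity relations
$$\|w_j(x)\|=\beta_j(x),\qquad u_j(x)=r_j(x)w_j(x),\qquad\text{where }\ r_j=\alpha_j/\beta_j. \tag{8}$$

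The next lemma shows that these relations determine the vectors $w_j(x)$ analytically from finitely many scalars. For a nonempty index set $J$, let $H=\bigoplus_{j\in J}H_j$, let $\Pi_j$ be the projection onto $H_j$, and put $\Lambda(r)=\sum_jr_j\Pi_j$.

**Lemma 4.2** *Let $S$ be a set and $V$ a finite-dimensional Euclidean space. Suppose that $w:S\to H$, $r:S\to\mathbb R^J_{++}$ and $\zeta,\xi:S\to V$ satisfy*
$$\langle\Lambda(r(x))w(x),w(y)\rangle=\zeta(x)^T\xi(y)\qquad(x,y\in S),$$
*and that $\zeta(S)$ spans $V$. Then there are linear maps $R(r):V\to H$ and symmetric maps $F(r):V\to V$, analytic and homogeneous of degree $-1$ in $r\in\mathbb R^J_{++}$, such that*
$$w(x)=R(r(x))\zeta(x),\qquad\xi(x)=F(r(x))\zeta(x)\qquad(x\in S), \tag{9}$$
*and, for all $r,r'\in\mathbb R^J_{++}$,*
$$R(r)^*\Lambda(r)R(r')=F(r'),\qquad\partial_jF(r)=-R(r)^*\Pi_jR(r). \tag{10}$$

**Proof:** Let $W$ be the closed span of $w(S)$ and $\Pi$ the projection onto $W$. If $\sum_ic_i\zeta(x_i)=0$, then $\sum_ic_i\Lambda(r(x_i))w(x_i)$ is orthogonal to $W$. Hence
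$$U\zeta(x)=\Pi\Lambda(r(x))w(x)$$
defines a linear map $U:V\to W$. The hypothesis then says that $U^*w(y)=\xi(y)$.

The operator $A(r)=\Pi\Lambda(r)|_W$ is self-adjoint, linear in $r$, and bounded below by $\min_jr_j$. Put $R=A^{-1}U$ and $F=U^*A^{-1}U$. Since $A(r(x))w(x)=U\zeta(x)$, we get (9). The identities (10) follow by substitution and by differentiating $A^{-1}$. □

Functions of the form $F$ are closely related to Bessmertnyĭ's long resolvents [3].

### 4.2 Analyticity

**Proposition 4.3** *In the situation of Lemma 4.1, every open ball in $Q$ contains an open ball $B$ on which $f$ is analytic. Moreover, there are an index set $J$ and analytic maps $\alpha_j,\beta_j:B\to\mathbb R_{++}$ and $u_j,w_j:B\to H_j$, $j\in J$, that satisfy (8) on $B$ and (7) on $B\times B$, the sum being taken over $J$.*

**Proof:** Classify the points of the given ball by two data: which of the numbers $\alpha_j(x),\beta_j(x)$ vanish, and an integer $k$ such that the others lie in $[1/k,k]$. By Baire's theorem, the closure of some class $S$ contains an open ball $B_0$.

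Let $J$ consist of those $j$ for which both $\alpha_j$ and $\beta_j$ are positive on $S$. The other terms of (7) vanish on $S\times S$. If $J$ is empty, then $f$ is affine on $B_0$ and we are done.

Otherwise, for a point $\sigma=(x,\tau,p,\alpha,\beta)$ of the open set $\mathbb R^d\times\mathbb R\times\mathbb R^d\times\mathbb R_{++}^J\times\mathbb R^J_{++}$, put
$$\zeta=(1,\ x,\ \tau,\ \alpha),\qquad\xi^0=(\tau-p^Tx,\ p,\ -1,\ \beta),\qquad r_j=\alpha_j/\beta_j .$$
For two such points $\sigma$ and $\sigma'$ we have
$$\zeta^T(\xi^0)'=\alpha^T\beta'-\big(\tau-\tau'-p'^T(x-x')\big). \tag{11}$$

For $x\in S$ let $\sigma(x)=(x,f(x),\nabla f(x),\alpha(x),\beta(x))$. Let $V$ be the span of the corresponding vectors $\zeta$, and let $\xi$ denote the projection of $\xi^0$ onto $V$. By (7), (8) and (11), Lemma 4.2 applies. Define
$$Z=\{\sigma:\ \zeta\in V,\quad\xi=F(r)\zeta,\quad\|\Pi_jR(r)\zeta\|^2=\beta_j^2\ \ (j\in J)\}.$$
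This is a closed analytic subset of the open set above, and it contains $\sigma(x)$ for all $x\in S$. These points lie in a compact subset of the open set. By taking limits, we find over every $x\in B_0$ a point of $Z$ with $\tau=f(x)$.

For any $\sigma\in Z$, put $w=R(r)\zeta$ and $u=\Lambda(r)w$. Then $\|w_j\|=\beta_j$ and $\|u_j\|=\alpha_j$. For $\sigma,\sigma'\in Z$, the first identity in (10) gives $\langle u,w'\rangle=\zeta^TF(r')\zeta'=\zeta^T(\xi^0)'$. Hence, by (11),
$$\tau-\tau'-p'^T(x-x')=\sum_{j\in J}\big(\alpha_j\beta'_j-\langle u_j,w'_j\rangle\big)\ge0. \tag{12}$$
Taking $x=x'$ and exchanging the two points shows that $\tau=\tau'$. Thus *every* point of $Z$ over $B_0$ has $\tau=f(x)$, and by (12) its component $p$ is a subgradient of $f$ at $x$.

An analytic set is a countable union of analytic submanifolds [4]. The projection of $Z$ to the $x$-space covers $B_0$. By Sard's theorem, its restriction to one of these submanifolds is a submersion at some point over $B_0$. The implicit function theorem gives an analytic section $B\to Z$ on a ball $B\subseteq B_0$. Its components $\tau$ and $p$ are $f$ and $\nabla f$, and (12) becomes (7). □

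**Theorem 4.4** *Let $f$ be continuous and convex on $Q$. If $N(f,\varepsilon)$ is bounded as $\varepsilon\to0$, then $f$ is analytic on a dense open subset of $Q$.*

**Proof:** Apply Proposition 4.3 on every box in the interior of $Q$. □

The exceptional set cannot be omitted, as $x^2+|x|$ shows. Together, Theorems 3.2 and 4.4 imply that a strongly convex function needs boundedly many cones on some subbox if and only if it is analytic on some subbox. For a nowhere analytic convex function, even one of class $C^\infty$, we have $N(f,\varepsilon)\to\infty$.

### 4.3 The Number of Growing Cones

By homogeneity, the function $F$ belonging to $m$ cones depends essentially on $m-1$ variables. We turn this into a lower bound by counting derivatives, as in the classical work on Hilbert's thirteenth problem for analytic functions [15]. The count uses differentials of fields, in the manner of Ax [1]. Treating $D_f$ as a tensor follows Scheiderer [18].

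Let $\mathcal E$ be the fraction field of the ring of analytic functions on a ball $B$, and let $\delta:\mathcal E\to\Omega_{\mathcal E/\mathbb R}$ be the universal $\mathbb R$-derivation. We need two standard facts.

- Elements of $\mathcal E$ are algebraically independent over $\mathbb R$ if and only if their images under $\delta$ are linearly independent over $\mathcal E$ [7, Theorem 16.14].
- Each $\partial_i=\partial/\partial x_i$ induces an additive map $L_i$ on $\Omega_{\mathcal E/\mathbb R}$ with $L_i(b\,\delta a)=(\partial_ib)\,\delta a+b\,\delta(\partial_ia)$ [1].

For an analytic map $\varphi=(\varphi_l)$ on $B$ and a function $G$ analytic near its range, put
$$\Theta_\varphi(G)=\delta(G\circ\varphi)-\sum_l\big((\partial_lG)\circ\varphi\big)\,\delta\varphi_l .$$
This measures the failure of the chain rule for $\delta$, and it vanishes for rational $G$. Applying $L_i$, we find that the terms with $\delta(\partial_i\varphi_l)$ cancel, which leaves
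$$L_i\Theta_\varphi(G)=\sum_l(\partial_i\varphi_l)\,\Theta_\varphi(\partial_lG). \tag{13}$$

**Theorem 4.5** *Let $f$ be convex on $Q$ and analytic near $Q$, and suppose that $m(f)\le m$, where $1\le m<\infty$. Then the partial derivatives of $f$ of order at most $n$ have transcendence degree $\mathcal O(n^{m-1})$ over $\mathbb R$. If $m=1$, then $f$ is an algebraic function.*

*In particular, if $\nabla^2f\succ0$ on $Q$ and the partial derivatives of $f$ of all orders are algebraically independent, then $m(f)=d+1$.*

**Proof:** Take $B$, $J$ and the analytic maps from Proposition 4.3. A polynomial relation on $B$ extends to $Q$, so it suffices to work on $B$. Let $J_1=\{j\in J:j\le m\}$ and $J_2=J\setminus J_1$.

The spaces $H_j$ with $j\in J_2$ are finite-dimensional. By (7), the kernel $\sum_{j\in J_1}\langle u_j(x),w_j(y)\rangle$ is therefore a finite sum of products of analytic functions of $x$ and of $y$. Write it as $\zeta(x)^T\xi(y)$, where $\zeta,\xi$ are analytic and the components of $\zeta$ are linearly independent over $\mathbb R$. Then
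$$D_f(x,y)=\sum_{j\in J}\alpha_j(x)\beta_j(y)-\sum_{j\in J_2}u_j(x)^Tw_j(y)-\zeta(x)^T\xi(y).$$

An identity between finite sums of products $a(x)b(y)$ is an identity between the corresponding tensors over $\mathbb R$. We may thus apply the map $a\otimes b\mapsto b\,\delta a$. The left side becomes $\Theta_x(f)$. For $j\in J_2$, the relations $u_j^Tu_j=\alpha_j^2$ and $w_j=u_j/r_j$ give $w_j^T\delta u_j=\beta_j\delta\alpha_j$. So the cones of bounded dimension drop out:
$$\Theta_x(f)=\sum_{j\in J_1}\beta_j\,\delta\alpha_j-\xi^T\delta\zeta. \tag{14}$$

If $J_1$ is empty, then $\Theta_x(f)=0$. Otherwise apply Lemma 4.2 with $S=B$ and the index set $J_1$. With $F$ evaluated at $r(x)$, relations (8)–(10) give
$$\xi=F\zeta,\qquad\zeta^TF\zeta=\sum_{j\in J_1}\alpha_j\beta_j,\qquad\zeta^T(\partial_jF)\zeta=-\beta_j^2 .$$
Applying $\delta$ to the middle relation yields
$$2\xi^T\delta\zeta=\sum_{j\in J_1}(\alpha_j\delta\beta_j+\beta_j\delta\alpha_j)-\zeta^T(\delta F)\zeta .$$
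We also have $\beta_j\delta\alpha_j-\alpha_j\delta\beta_j=\beta_j^2\delta r_j$. Substituting in (14), we obtain
$$2\Theta_x(f)=\zeta^T(\delta F)\zeta+\sum_{j\in J_1}\beta_j^2\,\delta r_j=\sum_{a,b}\zeta_a\zeta_b\,\Theta_r(F_{ab}). \tag{15}$$

Renumber so that $1\in J_1$, and let $\varphi$ be the vector of the remaining ratios $r_j/r_1$, $j\in J_1$. It has at most $m-1$ components. By homogeneity, $F_{ab}(r)=r_1^{-1}G_{ab}(\varphi)$ with $G_{ab}$ analytic. Since $\delta$ obeys the product and quotient rules, $\Theta_r(F_{ab})=r_1^{-1}\Theta_\varphi(G_{ab})$.

If $m=1$, the $G_{ab}$ are constants, so again $\Theta_x(f)=0$. This says that $f,x_1,\dots,x_d$ are algebraically dependent.

In general, let $\mathcal V_n$ be the $\mathcal E$-span of the $\Theta_\varphi(\partial^\gamma G_{ab})$ with $|\gamma|\le n$, and let $\mathcal V_n=0$ if $J_1$ is empty. Its dimension is $\mathcal O(n^{m-1})$. We have $\Theta_x(f)\in\mathcal V_0$ by (15). By (13), $L_i\mathcal V_n\subseteq\mathcal V_{n+1}$ and $L_i\Theta_x(\partial^\gamma f)=\Theta_x(\partial_i\partial^\gamma f)$. By induction,
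$$\delta(\partial^\gamma f)\in\mathcal V_n+\mathrm{span}_{\mathcal E}\{\delta x_1,\dots,\delta x_d\}\qquad(|\gamma|\le n),$$
which bounds the transcendence degree.

There are $\binom{n+d}d$ derivatives of order at most $n$. If they are all independent, then $m\ge d+1$, and Theorem 3.2 gives equality. □

**Remark 4.6** The last case is the generic one. Fix an order and a degree, and let $k$ be the number of monomials up to that degree in the derivatives up to that order. The determinant of their values at $k$ distinct points is a polynomial in finitely many jets of $f$. By Hermite interpolation it is not identically zero. So it is nonzero on a dense open subset of the space of real entire functions. By Baire's theorem, $m(f)=d+1$ for a residual subset of the entire functions with $\nabla^2f\succ0$ on $Q$.

There are also explicit examples. For $d=1$, every transcendental analytic $f$ with $f''>0$ has $m(f)=2$. For $d=2$, take $f=\sum_{n\ge1}e^{nx_1}n^{x_2}$ on a box with $x_1<0$. Ostrowski [15] proved that $\sum_n z^nn^{-s}$ satisfies no algebraic partial differential equation, so $m(f)=3$.

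## 5 Functions with Lipschitz Gradient

It remains to see how fast $N(f,\varepsilon)$ can grow without analyticity. In the upper bound, distant patches share a cone. The idea of coloring distant patches is taken from Kwan, Sauermann and Zhao [13], who use it for LO lifts of polytopes.

For a matrix $G$, let $\gamma_2(G)$ be the least value of $\max_x\|u(x)\|\max_y\|w(y)\|$ over all factorizations $G(x,y)=u(x)^Tw(y)$. This is a norm, and it does not increase on passing to a submatrix. For any labelings $\pi,\pi'$, the matrix $\phi(x)\chi(y)[\pi(x)=\pi'(y)]$ has norm at most $\max|\phi|\max|\chi|$.

**Theorem 5.1** *If $f$ is strongly convex on $Q$ and has a Lipschitz gradient, then $N(f,\varepsilon)=\mathcal O(\log\frac1\varepsilon)$, with a constant depending on $f$ and $Q$. There is such a function on $[0,1]$ with $N(f,\varepsilon)=\Omega(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$.*

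**Proof:** *Upper bound.* Rescale so that $Q=[0,1]^d$ and $D_f(x,y)\ge\|x-y\|_\infty^2$. Constants $C$ depend only on $f$. We shall choose integers $A$ and $L>4A+4$ independently of $n$, and factor $M=D_f+A^24^{-n}$ on an arbitrary finite grid $X$.

Let $i_k(x)\in\mathbb Z^d$ be the index of the cube containing $x$ in nested dyadic partitions of side $2^{-k}$. The *level* of $(x,y)$ is the least $k\le n$ with $\|i_k(y)-i_k(x)\|_\infty>A$, or $n$ if there is none. This partitions $X\times X$ into blocks $B=I\times I'$, where $I$ and $I'$ are cubes of the level of $B$.

On a block of level $k$, the offset $o=i_k(y)-i_k(x)$ satisfies $\|o\|_\infty\le2A+1$, and
$$\|x-y\|_\infty\le(2A+2)2^{-k},\qquad A^24^{-k}\le M\le CA^24^{-k}.$$
Pick $(x_0,y_0)\in B$ and put $M_B=M(x_0,y_0)$. On $B$ we have
$$M-M_B=\big(D_f(x,y_0)-D_f(x_0,y_0)\big)+D_f(y_0,y)+(x-y_0)^T\big(\nabla f(y_0)-\nabla f(y)\big).$$
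Each of the three terms has $\gamma_2\le CA4^{-k}$. Fix $A$ so large that $\gamma_2(M|_B-M_B)\le M_B/2$.

Color each block by $(k,\ o,\ i_k(x)\bmod L)$. There are $\mathcal O(n)$ colors. For given $(k,o)$, different blocks have disjoint first factors and disjoint second factors. Let $\phi(x)=M_B$ on the first factor of each such block $B$, let $\chi(y)=1$ on the second factors, and let both vanish elsewhere. Distinct blocks of one color interact through the matrix
$$Y_{k,o}(x,y)=\phi(x)\chi(y)\big([i_k(x)+o\equiv i_k(y)\bmod L]-[i_k(x)+o=i_k(y)]\big).$$
It has $\gamma_2\le CA^24^{-k}$, and it vanishes unless $\|x-y\|_\infty\ge L2^{-k-1}$.

Put $Y=\sum_{k,o}Y_{k,o}$. On a block $B$ of level $l$, only the terms with $2^{-k}\le(4A+4)2^{-l}/L$ contribute. Summing a geometric series gives $\gamma_2(Y|_B)\le CA^{d+4}4^{-l}/L^2$. Fix $L$ so that this is at most $M_B/2$. Then on $B$ we can write
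$$M_B+Y-M=M_B\,u_B(x)^Tw_B(y),\qquad\|u_B\|,\|w_B\|\le1 .$$

Use mutually orthogonal spaces for different blocks, and one cone for each color. For a block $B=I\times I'$ of that color, put $a(x)=M_B(1,u_B(x))$ on $I$ and $b(y)=(1,-w_B(y))$ on $I'$. Let $a$ and $b$ be zero elsewhere. For $(x,y)\in B$, the sum of $a(x)^Tb(y)$ over all colors is
$$M_B+Y(x,y)-M_Bu_B(x)^Tw_B(y)=M(x,y).$$
For a fine enough grid containing the vertices of $Q$, Lemma 2.2 and the convexity of $g$ give a model of accuracy $2A^24^{-n}$.

*Lower bound.* Starting from $[0,1]$, repeatedly replace each interval $[l,l+h]$ by its two end pieces of length $h/1000$. Let $T$ be the union of the sets $[l+0.001h,\ l+0.051h]$ over all intervals that occur, and let $f''=1+10^4\,\mathbf 1_T$. Let $X$ consist of the left endpoints of the $2^n$ intervals of generation $n$.

Two points $y<x$ of $X$ lie in opposite end pieces of some interval of length $h\ge1000^{-n}$. Hence
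$$D_f(x,y)=\int_y^x(x-t)f''(t)\,dt\ge474h^2,\qquad D_f(y,x)=\int_y^x(t-y)f''(t)\,dt\le24h^2. \tag{16}$$

Apply Lemma 2.3 with $N'=N(f,\varepsilon)+2$ cones. We may assume $N'\le1/\varepsilon$. For each $x\in X$ and each of the numbers $a^j_1(x),b^j_1(x)$, record either that it is at most $\varepsilon/N'$, or which interval $(2^{i-1},2^i]$ contains it. There are at most $(C\log\frac1\varepsilon)^{2N'}$ possible records.

Suppose that $y<x$ have the same record, and put $M_j(x,y)=a^j(x)^Tb^j(y)$. The cones with a recorded value at most $\varepsilon/N'$ contribute at most $C\varepsilon$ in total. For each other cone, adding two coordinates lets us write
$$M_j(x',y')=\tfrac12a^j_1(x')b^j_1(y')\|u(x')-w(y')\|^2\qquad(x',y'\in\{x,y\})$$
with unit vectors $u,w$. The triangle inequality along $u(x),w(x),u(y),w(y)$ gives
$$M_j(x,y)\le12\big(M_j(x,x)+M_j(y,x)+M_j(y,y)\big).$$
Summing over $j$, we obtain $D_f(x,y)\le12D_f(y,x)+C\varepsilon$.

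This contradicts (16) if $1000^{-2n}\ge C\varepsilon$. For the largest such $n$ all records are distinct, so $2^n\le(C\log\frac1\varepsilon)^{2N'}$. The lower bound follows. □

We close with some remarks on the scope of these results. Theorem 3.2 keeps the parameter $N$ in the bound of [16] constant as the model is refined, but the work per iteration still grows with the dimensions. The fixed part $K_0$ depends on $f$ and may be very large, so we make no claim of practical efficiency. Theorem 3.2 does not cover analytic functions whose Hessian is singular somewhere. We also do not know which exceptional sets can occur in Theorem 4.4, or whether the factor $\log\log\frac1\varepsilon$ in Theorem 5.1 can be removed.

## References

[1] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93, 252–268, 1971.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 193–205, 2001.

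[3] M.F. Bessmertnyĭ. On realizations of rational matrix functions of several complex variables. *Operator Theory: Advances and Applications*, 134, 157–185, 2002.

[4] E. Bierstone and P.D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67, 5–42, 1988.

[5] J. Briët, D. Dadush and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153, 179–199, 2015.

[6] L. van den Dries. Limit sets in o-minimal structures. In *O-minimal Structures, Lisbon 2003*, Cuvillier Verlag, 2005.

[7] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[8] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, 175, 109–118, 2019.

[9] H. Fawzi, J. Saunderson and P.A. Parrilo. Semidefinite approximations of the matrix logarithm. *Foundations of Computational Mathematics*, 19, 259–296, 2019.

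[10] J. Gouveia, P.A. Parrilo and R.R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38, 248–264, 2013.

[11] P. Hartman. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics*, 9, 707–713, 1959.

[12] J.W. Helton and J. Nie. Semidefinite representation of convex sets. *Mathematical Programming*, 122, 21–64, 2010.

[13] M. Kwan, L. Sauermann and Y. Zhao. Extension complexity of low-dimensional polytopes. arXiv:2006.08836, 2020.

[14] M.S. Lobo, L. Vandenberghe, S. Boyd and H. Lebret. Applications of second-order cone programming. *Linear Algebra and its Applications*, 284, 193–228, 1998.

[15] A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift*, 8, 241–298, 1920.

[16] J. Peng, C. Roos and T. Terlaky. New primal-dual algorithms for second-order conic optimization based on self-regular proximities. AdvOl-Report 2000/5, McMaster University, 2000.

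[17] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. arXiv:1902.06401, 2019.

[18] C. Scheiderer. Second-order cone representation for convex subsets of the plane. arXiv:2004.04196, 2020.

[19] C. Scheiderer. Smooth hyperbolicity cones are second-order cone representable. Preprint, 2025.

[20] V. Tchakaloff. Formules de cubatures mécaniques à coefficients non négatifs. *Bulletin des Sciences Mathématiques*, 81, 123–134, 1957.
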